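# The Exact Discount Threshold for Linear Q Decomposition in Parallel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

When an action consists of $D$ sub-actions, fitting the Q-function as a sum of $D$ heads is expected to lower variance, at the possible cost of bias. We determine how far this expectation holds when there is no bias at all: the environment is $D$ independent MDPs run in parallel, and the behavior and target policies are factored. We study least-squares fitting with tabular heads that read the full state, in the large-sample limit. There is an exact threshold $\gamma^*$ on the discount factor, which we find in closed form. For uniformly sampled binary sub-actions,
$$\gamma^*=\sqrt{(D+1)^{D-1}/D^{D}} .$$
Below the threshold, the asymptotic variance of factored fitted Q-evaluation is at most a constant times $D/(1-\gamma/\gamma^*)^2$, where the constant depends only on the noise level and the coverage of single sub-actions. Above it, there are torus gridworlds on which this variance grows exponentially with the number of iterations. On these gridworlds, factored fitted Q-iteration returns a suboptimal policy infinitely often, while the unfactored baseline succeeds. We also find the exact worst-case rate exponent of fitted Q-evaluation under optimal early stopping. The lower bounds concern these estimators and are not information-theoretic.

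## 1 Introduction

Treatment decisions often combine several drugs, so the number of joint actions grows exponentially with the number of drugs. For offline reinforcement learning (RL) in such problems, Tang et al. [1] propose the parameterization $Q(s,a)=\sum_d q_d(s,a_d)$. Each head reads the whole state, so no factorization of the state has to be known.

Their case for this parameterization has two parts. First, it has no approximation error when the MDP is, explicitly or up to abstraction, a parallel composition of smaller MDPs (their Proposition 7 and Theorem 1). Second, it is argued to reduce variance in all cases (their Section 3.3 and Proposition 5), so that under independence the gain would cost nothing. The variance argument is carried out for bandits. The interaction with iterative learning is left open in their Appendix A.

We settle this question for parallel MDPs with tabular heads and factored policies. The true values are sums over factors, but sampling noise is an arbitrary function of the joint state. Each regression can amplify that noise. We compute the worst-case amplification rate $\beta>1$ exactly, in terms of $D$ and the per-factor coverage, and show that $\gamma^*=1/\beta$ is a sharp threshold.

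- For $\gamma<\gamma^*$, the bandit gain carries over. The asymptotic variance has a bound proportional to the number of parameters per state, with no dependence on the number of states (Theorem 1).
- For every $\gamma>\gamma^*$, factoring can increase the asymptotic variance by an unbounded factor. This holds even if the projected Bellman equation is solved directly (Theorem 2).
- For $\gamma>\gamma^*$, with $N$ samples per state and the best stopping time, the worst-case error exponent is $\ln(1/\gamma)/(2\ln\beta)$ instead of $1/2$ (Theorem 3).
- When optimal actions are unique, the same threshold decides whether fitted Q-iteration is guaranteed to settle on the optimal policy (Theorem 4).

Divergence of linear value factorization was known on a task that requires coordination between agents [2]. Our examples have no interaction between sub-actions. The main step is to prove that no parallel MDP, however large, amplifies noise faster than a torus can.

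## 2 Problem Setup

### 2.1 Parallel MDPs and Offline Data

Fix $D\ge2$, $C>1$ and $\gamma\in(0,1)$. A *parallel MDP* has finite spaces $\mathcal S=\prod_d\mathcal S_d$ and $\mathcal A=\prod_d\mathcal A_d$, with
$$p(s'|s,a)=\prod_d p_d(s'_d|s_d,a_d),\qquad r(s,a)=\sum_d r_d(s_d,a_d).$$
A policy is *factored* if $\pi(a|s)=\prod_d\pi_d(a_d|s_d)$.

A **$(D,C)$-instance** consists of a parallel MDP, a factored target policy $\pi$, and a factored behavior policy $\mu$ of full support, with $\pi_d\le C\mu_d$ for every $d$. For example, uniform sampling from $m$ values per sub-action allows $C=m$.

From each state $s$ we observe $N$ triples $(a_i,r_i,s'_i)$, identically distributed within a state and all mutually independent. Here $a_i\sim\mu(\cdot|s)$ and $s'_i\sim p(\cdot|s,a_i)$, and $r_i$ has conditional mean $r(s,a_i)$ and finite variance. The instance is fixed as $N\to\infty$. We write *w.h.p.* for "with probability tending to one".

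### 2.2 Learning with the Linear Decomposition

Call a function of $a$ *additive* if it has the form $\sum_d q_d(a_d)$. Starting from $\hat V_0=0$, compute at each state
$$\hat Q_{k+1}(s,\cdot)=\arg\min_{q\text{ additive}}\ \sum_{i=1}^N\big(q(a_i)-r_i-\gamma\hat V_k(s'_i)\big)^2. \tag{1}$$
W.h.p. every action appears at every state, so the minimizer is unique. We work on this event. We consider three estimators:

- *Fitted Q-evaluation* (FQE) sets $\hat V_k(s)=\mathbb E_{a\sim\pi(\cdot|s)}\hat Q_k(s,a)$.
- *LSTD* solves directly for the fixed point $\hat V_{\rm LSTD}$ of the FQE update.
- *Fitted Q-iteration* (FQI) sets $\hat V_k(s)=\max_a\hat Q_k(s,a)$.

The *baseline* minimizes (1) over all functions of $a$.

Let $V_k$ be the true $k$-step value of $\pi$, and let $Q_{k+1}(s,a)=r(s,a)+\gamma\mathbb E[V_k(s')|s,a]$. By induction, $V_k$ is a sum of functions of the individual $s_d$, and $Q_k(s,\cdot)$ is additive [1, Appendix B.1]. The same induction applies to exact value iteration. Thus there is no approximation error at any iteration.

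Let $v_K(s)$ be the variance of the Gaussian limit of $\sqrt N(\hat V_K(s)-V_K(s))$ for FQE. Define $v_{\rm LSTD}(s)$ in the same way, centered at $V^\pi$, whenever the population fixed-point equation is nonsingular. The noise level is
$$\sigma^2=\sup_{k,s,a}\operatorname{Var}\big(r_i+\gamma V_k(s_i')\mid s,a_i=a\big).$$
For the baseline, both variances are at most
$$C^D\sigma^2/(1-\gamma)^2 \tag{2}$$
at every discount factor. A one-state instance attains this value for LSTD (Appendix B.1).

## 3 Theoretical Analyses

We first give a sufficient condition for the variance to stay bounded, and then show that its threshold cannot be raised. We next examine early stopping and policy learning, and end with consequences for practice. Proofs are in Appendix B.

### 3.1 A Sufficient Condition for Bounded Variance

Errors in FQE propagate through the signed matrix
$$L(s,s')=\sum_a\mu(a|s)\,w(s,a)\,p(s'|s,a),\qquad w(s,a)=1+\sum_d\Big(\frac{\pi_d(a_d|s_d)}{\mu_d(a_d|s_d)}-1\Big). \tag{3}$$
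Put $\kappa_j=1+j(C-1)$. When each sub-action takes $m=C$ values, $\kappa_D$ is the number of free parameters per state. Define
$$\beta=\begin{cases}\big(\kappa_{D-1}^{\,D}\big/\kappa_D^{\,D-1}\big)^{1/2}&\text{if }C^2\le4\kappa_D,\\[1mm] (1-2/C)^{D-1}\big(1+2(D-1)(1-1/C)\big)&\text{otherwise,}\end{cases}\qquad\gamma^*=\frac1\beta. \tag{4}$$
We always have $\beta>1$. For integer $C$, the first case is $C<4D$.

**Theorem 1.** *In every $(D,C)$-instance, for all $s$, $t\ge0$ and $K\ge1$,*
$$\sum_{s'}L^t(s,s')^2\le\beta^{2t}\qquad\text{and}\qquad v_K(s)\le\kappa_D\,\sigma^2\Big(\sum_{t<K}(\gamma\beta)^t\Big)^2 .$$
*If $\gamma<\gamma^*$, then w.h.p. FQE converges to $\hat V_{\rm LSTD}$, and both $v_K(s)$ and $v_{\rm LSTD}(s)$ are at most $\kappa_D\sigma^2/(1-\gamma\beta)^2$.*

Compared with (2), the exponential factor $C^D$ becomes the linear factor $\kappa_D$. In exchange, the discount factor $\gamma$ becomes $\gamma\beta$. Some thresholds under uniform sampling are:

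| Action space | $\gamma^*$ |
|---|---|
| $2\times2$ | $\sqrt3/2\approx0.866$ |
| $2\times2\times2$ | $4/(3\sqrt3)\approx0.770$ |
| $5\times5$ | $3/5$ |
| $m^D$, with $m$ fixed and $D\to\infty$ | $\sim\sqrt{e/(D(m-1))}$ |

The first three rows are the action-space shapes of the running example and the two experiments in [1].

### 3.2 The Threshold Cannot Be Raised

**Example 1 (Torus).** Let $\mathcal S_d=\mathbb Z_n$ and $\mathcal A_d=\{0,\dots,m-1\}$, for any fixed $m\ge2$.

- Sub-action $0$ leaves $s_d$ unchanged. Any other sub-action adds one to $s_d$ with probability $1-\eta$, and otherwise leaves it unchanged.
- The observed reward is the fraction of sub-actions equal to $0$, plus independent standard Gaussian noise.
- The behavior policy gives sub-action $0$ probability $1/C$ and spreads the rest evenly. It is uniform when $C=m$.
- The target policy always plays $(0,\dots,0)$, the unique optimal action.

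Here $V_k=(1-\gamma^k)/(1-\gamma)$ at every state, and $\sigma=1$.

For a small case, take $D=m=C=2$, $n=4$ and $\eta=0$. Then $L$ puts weights $\frac34,\frac14,\frac14,-\frac14$ on the moves $(0,0),(1,0),(0,1),(1,1)$. The function $\mathrm i^{s_1+s_2}$ is an eigenvector with eigenvalue $1+\mathrm i/2$. Since $0.9\,|1+\mathrm i/2|>1$, noise grows exponentially on this 16-state MDP already at $\gamma=0.9$. ◁

Larger tori reach all the way down to $\gamma^*$.

**Theorem 2.** *Let $\gamma^*<\gamma<1$.*

*(a) For each $\beta'\in(1/\gamma,\beta)$, there are a torus and a constant $c>0$ such that $v_K(s)\ge c(\gamma\beta')^{2K}$ for all $K\ge1$ and all $s$.*

*(b) The variance $v_{\rm LSTD}$ is unbounded over $(D,C)$-instances with $\sigma=1$ and $I-\gamma L$ invertible. There is also an instance in which $I-\gamma L$ is singular.*

The baseline obeys (2) on all these instances. So above $\gamma^*$, the factored variance cannot be bounded by any constant multiple of the baseline variance, even with exact independence.

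### 3.3 How Does Instability Affect Learning?

#### 3.3.1 Early Stopping

Stopping early limits amplification but truncates the return. The next result gives the best possible trade-off. Let
$$\alpha=\frac12\min\Big\{1,\ \frac{\ln(1/\gamma)}{\ln\beta}\Big\}.$$

**Theorem 3.** *Fix $\delta>0$ and run FQE.*

*(a) There is a deterministic stopping time $K(N)$ such that, in every $(D,C)$-instance, w.h.p. $\|\hat V_{K(N)}-V^\pi\|_\infty\le N^{-\alpha+\delta}$.*

*(b) If $\gamma>\gamma^*$, there is a torus on which w.h.p. $\inf_{K\ge0}\|\hat V_K-V^\pi\|_\infty\ge N^{-\alpha-\delta}$.*

Part (b) covers stopping rules that know the true value. For three uniformly sampled binary sub-actions and $\gamma=0.99$, we get $\alpha\approx0.019$. The baseline has exponent $1/2$.

#### 3.3.2 Zero Bias ⇏ Optimal Policy

FQI is nonlinear, and its intermediate greedy policies need not be factored. The threshold is nevertheless the same.

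**Theorem 4.** *Run FQI with any tie-breaking rule.*

*(a) Let $\gamma<\gamma^*$. Consider a $(D,C)$-instance in which each state has a unique optimal action and $\pi$ is the optimal policy. Then w.h.p. FQI converges, and its greedy policy equals $\pi$ from some iteration on.*

*(b) Let $\gamma>\gamma^*$. There is a torus on which, w.h.p., the greedy policy is suboptimal at infinitely many iterations. Each such policy loses at least $1/D$ in value at some state.*

Baseline FQI is value iteration in the empirical MDP. On the same torus, it w.h.p. settles on the optimal policy.

### 3.4 Practical Considerations: What Removes the Threshold?

**Adding interaction terms does not.** One may enlarge the model with selected interactions ([3]; [1, Appendix B.9]). Let $\mathcal H$ be a family of subsets of $\{1,\dots,D\}$ that is closed under taking subsets and contains all singletons. Fit $\sum_{J\in\mathcal H}q_J(s,a_J)$ in (1).

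**Proposition 5.** *Suppose that sub-actions are binary and uniformly sampled, and that $\mathcal H$ omits at least one set. There is a torus on which $v_K(s)$ grows exponentially in $K$ for every $\gamma\in(8/9,1)$.*

**Separate backups do.** Keep the same heads, but update $q_d(s,a_d)$ to the average of $r_i+\gamma\max_{a_d'}q_d(s_i',a_d')$ over the samples at $s$ that use $a_d$. This is a batch form of independent Q-learning [4]. It is value iteration in an empirical MDP, so it converges for every $\gamma$.

In the limiting MDP, the other sub-actions follow $\mu$. Its optimal Q-function is $Q_d^*(s_d,a_d)+\sum_{j\ne d}V_j^{\mu_j}(s_j)$, so w.h.p. the limiting greedy sub-actions are optimal. On parallel MDPs, the failure is therefore caused by the joint backup (1).

## 4 Related Work

**Value factorization.** The closest negative result is due to J. Wang et al. [2]. They show that linearly factored FQI diverges under uniform data for $\gamma>4/5$ on a two-agent task that rewards only a coordinated action. That task is not a parallel MDP. Dou et al. [5] prove convergence when the transition kernel is a *sum* of per-agent terms, which a product kernel generally is not. Chen and Peng [6] study when the true values decompose. Zhan et al. [7] give offline guarantees for decoupled transitions, using known local states.

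**Linear function approximation.** Off-policy divergence is classical [8], and realizability alone permits exponential lower bounds for suitably designed features [9, 10]. Perdomo et al. [11] show, instance by instance, that FQE is governed by a spectral radius and LSTD by invertibility. Our passage from an unstable eigenvalue to large variance follows their idea. The new ingredients are the exact worst-case spectral radius over parallel MDPs and the matching bound that is free of the number of states. Theorems 3 and 4 build on these.

**Techniques.** Testing a translation-invariant scheme on Fourier modes is von Neumann's stability analysis. Our upper bound was suggested by Tsirelson's vector relaxation of XOR games [12] and its behavior under repetition [13]. It uses Banach's theorem on symmetric forms [14]. It also uses multiplicativity of the injective norm of nonnegative tensors, due to Zhu, Chen and Hayashi [15], for which we include the short argument that we need.

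## 5 Conclusion

On parallel MDPs with factored policies and tabular heads, the linear decomposition replaces $C^D$ by $1+D(C-1)$ in the variance bound and multiplies the effective discount factor by $\beta$. The constant $\beta$ is optimal. The bandit variance argument of [1] therefore extends to a bound uniform over iterations when $\gamma<1/\beta$, and fails to do so for every $\gamma>1/\beta$.

## References

1. S. Tang, M. Makar, M. Sjoding, F. Doshi-Velez, J. Wiens. Leveraging factored action spaces for efficient offline reinforcement learning in healthcare. NeurIPS 2022. arXiv:2305.01738.
2. J. Wang, Z. Ren, B. Han, J. Ye, C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. NeurIPS 2021.
3. A. Tavakoli, M. Fatemi, P. Kormushev. Learning to represent action values as a hypergraph on the action vertices. ICLR 2021.
4. M. Tan. Multi-agent reinforcement learning: independent vs. cooperative agents. ICML 1993.
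5. Z. Dou, J. G. Kuba, Y. Yang. Understanding value decomposition algorithms in deep cooperative multi-agent reinforcement learning. arXiv:2202.04868.
6. S. Chen, T. Peng. Multi-agent Markov entanglement. arXiv:2506.02385.
7. W. Zhan, S. Fujimoto, Z. Zhu, J. D. Lee, D. R. Jiang, Y. Efroni. Exploiting structure in offline multi-agent RL: the benefits of low interaction rank. arXiv:2410.01101.
8. L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML 1995.
9. R. Wang, D. P. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR 2021.
10. A. Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. ICML 2021.
11. J. C. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
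12. B. S. Tsirelson. Quantum generalizations of Bell's inequality. Letters in Mathematical Physics 4, 1980.
13. R. Cleve, W. Slofstra, F. Unger, S. Upadhyay. Perfect parallel repetition theorem for quantum XOR proof systems. Computational Complexity 17, 2008.
14. S. Banach. Über homogene Polynome in $(L^2)$. Studia Mathematica 7, 1938.
15. H. Zhu, L. Chen, M. Hayashi. Additivity and non-additivity of multipartite entanglement measures. arXiv:1002.2511.

## A Additional Discussion

**Limitations.** The results are asymptotic in $N$ and concern unregularized tabular heads. They do not contradict the experiments in [1], which use neural networks, additional safeguards, and MDPs that are not parallel. Below $\gamma^*$ we compare worst-case bounds, and we do not claim that factoring helps on every instance. We leave open the boundedness of the variance at $\gamma=\gamma^*$, as well as correlated behavior policies. If coverage differs between factors, Theorem 1 applies with the largest $C$ but need not be sharp.

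**State abstractions.** Parallel MDPs satisfy the hypotheses of [1, Theorem 1], so our negative results apply to that class. Our upper bound does not extend to all of it. To see this, take $D=m=C=2$ and append to the torus a bit that flips exactly when $a=(1,1)$. Abstractions that ignore this bit satisfy their hypotheses. However, $(-1)^{\rm bit}$ is an eigenvector of $L$ with eigenvalue $3/2>\beta$.

## B Detailed Theoretical Analyses

### B.1 Error Expansion

By independence of the sub-actions under $\mu$, the additive function $w(s,\cdot)$ in (3) satisfies $\mathbb E_\mu[wq]=\mathbb E_\pi[q]$ for all additive $q$. Also,
$$\mathbb E_\mu w^2=1+\sum_d\big(\mathbb E_{\pi_d}[\pi_d/\mu_d]-1\big)\le\kappa_D,$$
with equality on the torus.

Let $\hat w(s,\cdot)$ be the additive function that represents $\mathbb E_\pi$ in the same way under the empirical action distribution. The empirical Gram matrices converge, so $\hat w\to w$ in probability. By the normal equations, the $\pi$-average of the least-squares fit to responses $y_i$ is $\frac1N\sum_i\hat w(s,a_i)y_i$. FQE is therefore $\hat V_{k+1}=\hat r+\gamma\hat L\hat V_k$, where
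$$\hat r(s)=\frac1N\sum_i\hat w(s,a_i)r_i,\qquad(\hat LV)(s)=\frac1N\sum_i\hat w(s,a_i)V(s_i').$$
We have $\hat L\mathbf 1=\mathbf 1$, and $\hat L\to L$ in probability.

Put $\xi_k=\hat r+\gamma\hat LV_k-V_{k+1}$, and define $\xi_\infty$ in the same way using $V^\pi$. Then
$$\hat V_K-V_K=\sum_{t<K}(\gamma\hat L)^t\xi_{K-1-t},\qquad \hat V_{\rm LSTD}-V^\pi=(I-\gamma\hat L)^{-1}\xi_\infty, \tag{5}$$
where the second identity holds whenever the inverse exists. Since $Q_{k+1}(s,\cdot)$ is additive,
$$\xi_k(s)=\frac1N\sum_i\hat w(s,a_i)\big(r_i+\gamma V_k(s_i')-Q_{k+1}(s,a_i)\big).$$
The residuals have mean zero given $a_i$. Group the terms by action, and apply the central limit theorem and Slutsky's lemma. Any finitely many of the vectors $\sqrt N\xi_k$ converge jointly to centered Gaussian vectors $Z_k$. Each $Z_k$ has independent coordinates, with variances at most $\kappa_D\sigma^2$.

The $V_k$ are uniformly bounded, and empirical reward means and transition frequencies have errors $O_P(N^{-1/2})$. Hence also
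$$\sup_k\|\xi_k\|_\infty=O_P(N^{-1/2}). \tag{6}$$

The same derivation applies to any linear space of functions of $a$ that contains the additive ones, with $w$ the representer of $\mathbb E_\pi$ in that space. For the baseline, $w=\pi/\mu$, so $\mathbb E_\mu w^2\le C^D$ and $L$ is stochastic. Rows of $L^t$ then have Euclidean norm at most one, and Minkowski's inequality in (5) gives (2). Equality holds for LSTD on the torus with $n=1$.

***Background on spectral projectors.*** Suppose $R>0$ and no eigenvalue of $L$ has modulus $R$. Let $\Pi$ and $\hat\Pi$ be the spectral projectors of $L$ and $\hat L$ for the eigenvalues of modulus below $R$. They are real matrices, and w.h.p.
$$\hat\Pi\hat L^t=\frac1{2\pi\mathrm i}\oint_{|z|=R}z^t(zI-\hat L)^{-1}\,dz .$$
The resolvents converge uniformly on the circle. So $\hat\Pi\to\Pi$ in probability, and for some constant $c\ge1$, w.h.p.
$$\|\hat\Pi\hat L^t\|_\infty\le cR^t\quad\text{for all }t\ge0. \tag{7}$$
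If $R$ exceeds the spectral radius of $L$, then w.h.p. $\hat\Pi=I$.

### B.2 A Multilinear Inequality

Put $\rho=1/C$ and $b=(D-1)(1-\rho)$. For $f=(f(0),f(1))$, let
$$u(f)=\rho f(0)+(1-\rho)f(1),\qquad y(f)=(1+b)f(0)-bf(1).$$
Define the symmetric $D$-linear form
$$T(f_1,\dots,f_D)=\sum_df_d(0)\prod_{j\ne d}u(f_j)-(D-1)\prod_ju(f_j).$$
On the diagonal, $T(f,\dots,f)=u(f)^{D-1}y(f)$.

**Lemma 6.** *The maximum of $|T(f,\dots,f)|$ over $f=(1,z)$, with $z\in\mathbb C$ and $|z|=1$, equals $\beta$. Moreover, $\beta>1$.*

*Proof.* Put $x=|1-z|^2\in[0,4]$. Then $|u(f)|^2=1-\rho(1-\rho)x$ and $|y(f)|^2=1+b(1+b)x$. Thus $|T(f,\dots,f)|^2$ equals
$$h(x)=\big(1-\rho(1-\rho)x\big)^{D-1}\big(1+b(1+b)x\big).$$
Using $1+b-\rho=D(1-\rho)$ and $\rho(1+b)=\kappa_D/C^2$, we get
$$h'(x)=bD(1-\rho)\big(1-\rho(1-\rho)x\big)^{D-2}\big(1-\kappa_Dx/C^2\big).$$
The maximum is at $x^*=\min\{4,C^2/\kappa_D\}$, and it exceeds $h(0)=1$.

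Let $U$ and $Y$ be the values of $|u|^2$ and $|y|^2$ at $x^*$. In the first case of (4), $U=\kappa_{D-1}/\kappa_D$ and $Y=\kappa_{D-1}$. In the second case, $C>2$, $U=(1-2\rho)^2$ and $Y=(1+2b)^2$. In both cases $U>0$ and $U^{D-1}Y=\beta^2$. ∎

We next find a probability measure on $\{0,1\}$ under which the $L^2$ norm of $T$ is no larger than this maximum.

**Lemma 7.** *There are $\theta_0,\theta_1>0$ with $\theta_0+\theta_1=1$ such that, for all $f_1,\dots,f_D\in\mathbb R^2$,*
$$|T(f_1,\dots,f_D)|\le\beta\prod_d\|f_d\|_\theta,\qquad\text{where }\|f\|_\theta^2=\theta_0f(0)^2+\theta_1f(1)^2 .$$

*Proof.* Let
$$\zeta=\frac{(\ln h)'(x^*)}D=\frac{b(1+b)}{DY}-\frac{(D-1)\rho(1-\rho)}{DU}.$$
Then $\zeta\ge0$, and $\zeta=0$ unless $x^*=4$. Expanding the squares gives, for all $f\in\mathbb C^2$,
$$\Psi(f):=\frac{D-1}D\,\frac{|u(f)|^2}U+\frac1D\,\frac{|y(f)|^2}Y=c_0|f(0)|^2+c_1|f(1)|^2-2\zeta\operatorname{Re}\big(f(0)\overline{f(1)}\big),$$
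with constants $c_0,c_1>0$.

Evaluate this identity at the maximizer $(1,z)$ from Lemma 6. The left side is $1$, and either $\zeta=0$ or $z=-1$. Hence $c_0+c_1+2\zeta=1$. Set $\theta_j=c_j+\zeta$. For real $f$,
$$\|f\|_\theta^2-\Psi(f)=\zeta\,(f(0)+f(1))^2\ge0 .$$
The AM–GM inequality now gives
$$\frac{T(f,\dots,f)^2}{\beta^2}=\Big(\frac{u(f)^2}U\Big)^{D-1}\frac{y(f)^2}Y\le\Psi(f)^D\le\|f\|_\theta^{2D}.$$
Banach's theorem [14] states that, for a symmetric multilinear form on a real Hilbert space, the supremum of $|T(f_1,\dots,f_D)|$ over unit vectors equals the supremum of $|T(f,\dots,f)|$ over unit vectors. The lemma follows. ∎

Identify $(\mathbb R^2)^{\otimes t}$ with the functions on $\{0,1\}^t$, and give it the norm of $L^2(\theta^{\otimes t})$. Let $T^{\otimes t}$ be the $D$-linear form determined by
$$T^{\otimes t}\Big(\bigotimes_{k=1}^tf_{1,k},\dots,\bigotimes_{k=1}^tf_{D,k}\Big)=\prod_{k=1}^tT(f_{1,k},\dots,f_{D,k}).$$
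For $D\ge3$, norms of multilinear forms are not multiplicative in general. The bound for $T$ does tensorize, because its coefficients have a common sign in a suitable orthonormal basis.

**Lemma 8.** *For all $t\ge1$ and all real $F_1,\dots,F_D$, we have $|T^{\otimes t}(F_1,\dots,F_D)|\le\beta^t\prod_d\|F_d\|$.*

*Proof.* Choose a $\theta$-orthonormal basis $e_0,e_1$ with $u(e_1)=0$. For $j\in\{0,1\}^D$, put $T_j=T(e_{j_1},\dots,e_{j_D})$.

Each term of $T$ applies $u$ to at least $D-1$ arguments. So $T_j=0$ whenever $j$ contains two or more ones. By symmetry, all coefficients with exactly one $1$ are equal. After replacing $e_1$ by $-e_1$ if necessary, all nonzero $T_j$ therefore have the same sign.

We now induct on $t$, the case $t=1$ being Lemma 7. Write $F_d=e_0\otimes F_{d,0}+e_1\otimes F_{d,1}$. Put $f_d=\|F_{d,0}\|e_0+\|F_{d,1}\|e_1$, so that $\|f_d\|_\theta=\|F_d\|$. Then
$$|T^{\otimes t}(F_1,\dots,F_D)|\le\beta^{t-1}\sum_j|T_j|\prod_d\|F_{d,j_d}\|=\beta^{t-1}|T(f_1,\dots,f_D)|\le\beta^t\prod_d\|F_d\|.$$
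The equality uses the common sign. ∎

### B.3 Proof of Theorem 1

Let $P_{d,0}$ be the transition matrix of factor $d$ under $\pi_d$. Let $P_{d,1}$ be its transition matrix under $(\mu_d-\rho\pi_d)/(1-\rho)$, which is a policy because $\pi_d\le C\mu_d$. The transition matrix under $\mu_d$ is then $\rho P_{d,0}+(1-\rho)P_{d,1}$. Substituting into (3) gives
$$L(s,s')=T(f_1,\dots,f_D),\qquad f_d(j)=P_{d,j}(s_d,s_d'). \tag{8}$$

Expand $L^t(s,s')$ as a sum over paths. A path in $\mathcal S$ is an arbitrary $D$-tuple of paths in the factors. By multilinearity,
$$L^t(s,s')=T^{\otimes t}(F_1,\dots,F_D),\qquad F_d(j_1,\dots,j_t)=(P_{d,j_1}\cdots P_{d,j_t})(s_d,s_d').$$
Let $M_d=\theta_0P_{d,0}+\theta_1P_{d,1}$, which is a stochastic matrix. Since $0\le F_d\le1$,
$$\|F_d\|^2\le\mathbb E_{\theta^{\otimes t}}F_d=M_d^t(s_d,s_d').$$
Lemma 8 gives
$$L^t(s,s')^2\le\beta^{2t}\prod_dM_d^t(s_d,s_d').$$
Summing over $s'$ proves the first claim. In particular, the spectral radius of $L$ is at most $\beta$.

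The coordinates of $Z_k$ are independent, so $(L^tZ_k)(s)$ has variance at most $\kappa_D\sigma^2\beta^{2t}$. Minkowski's inequality, applied to the limit of (5), gives the bound on $v_K(s)$.

If $\gamma\beta<1$, apply (7) with $R\in(\beta,1/\gamma)$. It shows that w.h.p. FQE converges to $\hat V_{\rm LSTD}$. The expansion $(I-\gamma L)^{-1}=\sum_t(\gamma L)^t$ gives the bound on $v_{\rm LSTD}(s)$. ∎

### B.4 Proofs of Theorem 2 and Proposition 5

Let $(\hat\Gamma V)(s,\cdot)$ be the additive least-squares fit to the responses $V(s_i')$, and let $\Gamma$ be its population limit. For any deterministic policy $\pi'$, factored or not, put $(\hat L^{\pi'}V)(s)=(\hat\Gamma V)(s,\pi'(s))$. Define $L^{\pi'}$ from $\Gamma$ in the same way.

**Lemma 9.** *Let $1/\gamma<\beta'<\beta$. There is a torus with $n$ prime such that:*

1. *For some $n$-th root of unity $\omega\ne1$, the function $\chi(s)=\omega^{s_1+\dots+s_D}$ satisfies $L\chi=\lambda\chi$, where $|\lambda|\cos(\pi/n)>\beta'$.*
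2. *The matrix $I-\gamma L$ and all the matrices $L^{\pi'}$ are invertible.*
3. *$\mathbf 1^\top L=\mathbf 1^\top$.*

*Proof.* By (8), $\chi$ is an eigenvector with $\lambda=T(f,\dots,f)$, where $f=(1,\eta+(1-\eta)\omega)$. Take a large prime $n$ and choose $\omega$ close to the maximizer in Lemma 6. Property 1 then holds for all small $\eta$.

The determinants in property 2 are finitely many polynomials in $\eta$. They are nonzero at $\eta=1$, where $L=L^{\pi'}=I$. Choose a small $\eta$ that avoids their roots.

Finally, $L$ is translation invariant and its rows sum to one, so its columns sum to one too. ∎

On a torus, the residuals in $\xi_k$ are just the reward noises. Hence $\xi_k=\xi$ does not depend on $k$, and $\sqrt N\xi$ converges to $Z\sim\mathcal N(0,\kappa_DI)$. If a real matrix $G$ satisfies $G\chi=g\chi$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\big((GZ)(s)\big)=\kappa_D\sum_{s'}G(s,s')^2\ge\kappa_D\,n^{-D}|g|^2. \tag{9}$$

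*Proof of Theorem 2(a).* Use the torus of Lemma 9, and apply (9) to $G=\sum_{t<K}(\gamma L)^t$. Here $g=((\gamma\lambda)^K-1)/(\gamma\lambda-1)$, and $\gamma|\lambda|>\gamma\beta'>1$. ∎

*Proof of Theorem 2(b).* Modify that torus by adding, at every step, an independent shift with law $\nu$ to the first coordinate. The result is still a $(D,C)$-instance with constant values and $\sigma=1$, so (9) applies. The eigenvalue of $\chi$ is multiplied by $\sum_j\nu(j)\omega^j$.

Since $n$ is prime, the powers of $\omega$ form a regular $n$-gon. Its convex hull contains the disc of radius $\cos(\pi/n)$ about the origin. By property 1, some law $\nu_1$ therefore has multiplier $1/(\gamma\lambda)$. For this law, $I-\gamma L$ is singular.

Now use $\nu_x=x\nu_1+(1-x)\,\mathrm{Unif}(\mathbb Z_n)$ with $0<x<1$. The characters of $\mathbb Z_n^D$ diagonalize $L$. Those that do not depend on $s_1$ keep their eigenvalues, which differ from $1/\gamma$ by property 2. All other eigenvalues are proportional to $x$. So $I-\gamma L$ is invertible for all but finitely many $x$.

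For these $x$ we have $\gamma L\chi=x\chi$, and (9) gives $v_{\rm LSTD}(s)\ge\kappa_Dn^{-D}(1-x)^{-2}$. Let $x\to1$. ∎

*Proof of Proposition 5.* Let $J$ be a minimal set missing from $\mathcal H$, and put $j=|J|\ge2$. Take $\eta=0$ and $\chi(s)=\omega^{\sum_{d\in J}s_d}$, where $\omega^n=1$. Then
$$\chi(s+a)=\chi(s)\prod_{d\in J}\Big(\frac{1+\omega}2+(-1)^{a_d}\frac{1-\omega}2\Big).$$
The functions $\prod_{d\in J'}(-1)^{a_d}$ are orthonormal under $\mu$, and those with $J'\in\mathcal H$ span the model. By minimality of $J$, projection removes only the term $J'=J$. Evaluating at $a=0$ gives the eigenvalue
$$\lambda=1-\Big(\frac{1-\omega}2\Big)^j.$$

- For $j=2$, take $n=6$ and $\omega=e^{\mathrm i\pi/3}$. Then $\operatorname{Re}\lambda=9/8$.
- For $j\ge3$, take $n=2j$ and $\omega=-e^{2\pi\mathrm i/j}$. Then $\lambda=1+\cos^j(\pi/j)$. Concavity of $\ln\cos$ gives $\cos^j(\pi/j)\ge\cos^3(\pi/3)=1/8$.

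In both cases $\gamma|\lambda|>1$. The proof of Theorem 2(a) now applies, with $\mathbb E_\mu w^2\ge1$ in place of $\kappa_D$. ∎

### B.5 Proof of Theorem 3

*(a)* Take $R>\beta$. By Theorem 1 and (5)–(7), uniformly in $K$,
$$\|\hat V_K-V^\pi\|_\infty\le O(\gamma^K)+O_P(N^{-1/2})\,K\max\{1,\gamma R\}^K .$$
Set $K=\lceil\ln N/(2\ln R)\rceil$. The right side is $O_P(N^{-\alpha_R}\ln N)$, where $\alpha_R=\frac12\min\{1,\ln(1/\gamma)/\ln R\}$. Choose $R$ close enough to $\beta$ that $\alpha_R>\alpha-\delta$.

*(b)* Choose $\beta'\in(1/\gamma,\beta)$ such that $\alpha'=\ln(1/\gamma)/(2\ln\beta')$ is below $\alpha+\delta$. Note that $\alpha'<1/2$. Use the torus of Lemma 9.

Call the sampled actions and next states the *design*. The design determines $\hat L$, and w.h.p. it has the following two properties.

- **(E1)** The matrix $\hat L$ has an eigenvalue $\hat\lambda$ with $\beta'\le|\hat\lambda|\le2\beta$. Let $\ell$ be a corresponding left eigenvector of Euclidean norm one. Since $\hat L\mathbf 1=\mathbf 1$ and $\hat\lambda\neq1$, we have $\ell\mathbf 1=0$.
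- **(E2)** There is a row vector $\varphi$, with entries in $[1/2,2]$, such that $\sum_t\|\varphi(\gamma\hat L)^t\|_1$ is at most a constant independent of $N$.

Property (E1) follows from continuity of eigenvalues. For (E2), choose $R\in(1,1/\gamma)$ different from the moduli of the eigenvalues of $L$, and set $\varphi=\mathbf 1^\top\hat\Pi$. Property 3 of Lemma 9 gives $\mathbf 1^\top\Pi=\mathbf 1^\top$, so $\varphi\to\mathbf 1^\top$. The bound on the sum follows from (7).

By (5),
$$\hat V_K-V^\pi=-\frac{\gamma^K}{1-\gamma}\mathbf 1+\sum_{t<K}(\gamma\hat L)^t\xi .$$
Let $K_N=\ln N/(2\ln\beta')$. Simultaneously for all $K\le K_N$, (E2) gives
$$|\varphi(\hat V_K-V^\pi)|\ge\tfrac12N^{-\alpha'}-O_P(N^{-1/2}).$$
For all $K\ge K_N$, (E1) gives
$$|\ell(\hat V_K-V^\pi)|=|\ell\xi|\,\Big|\frac{(\gamma\hat\lambda)^K-1}{\gamma\hat\lambda-1}\Big|\ge|\ell\xi|\,\frac{N^{1/2-\alpha'}-1}{1+2\beta}.$$

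Given the design, the $\xi(s)$ are independent centered Gaussians. Their variances are at least $1/N$, because the $N$ weights $\hat w(s,a_i)/N$ sum to one. So the real or the imaginary part of $\ell\xi$ is Gaussian with variance at least $1/(2N)$. Hence w.h.p. $|\ell\xi|\ge N^{-1/2}/\ln N$.

Both $\|\varphi\|_1$ and $\|\ell\|_1$ are at most $2|\mathcal S|$. Thus w.h.p. the error is at least $c'N^{-\alpha'}/\ln N$ for all $K$, with $c'>0$ a constant. This exceeds $N^{-\alpha-\delta}$ for large $N$. ∎

### B.6 Proof of Theorem 4

Let $\hat g(s,\cdot)$ be the additive fit to the rewards. FQI is $\hat Q_{k+1}=\hat g+\gamma\hat\Gamma\hat V_k$, and $(\hat g,\hat\Gamma)\to(r,\Gamma)$ in probability.

*(a)* By Theorem 1 and (7), there is $c\ge1$ such that w.h.p. $\|(\gamma\hat L)^t\|_\infty\le c$ for all $t$, and these norms tend to zero. Also, $\hat V_{\rm LSTD}\to V^*$ in probability.

We have $r+\gamma\Gamma V^*=Q^*$. So there is $\varepsilon>0$ such that $\pi$ is the unique greedy policy of $r+\gamma\Gamma V$ whenever $\|V-V^*\|_\infty\le\varepsilon$. By compactness, w.h.p. the same holds for $\hat g+\gamma\hat\Gamma V$ throughout this ball. On the ball, FQI then coincides with FQE.

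The population iterates started from zero are those of exact value iteration, because all their regression targets are additive. They converge to $V^*$. For each fixed $K$, the empirical iterate $\hat V_K$ converges in probability to the population iterate. We can therefore fix $K$ such that w.h.p.
$$\|\hat V_K-\hat V_{\rm LSTD}\|_\infty\le\frac{\varepsilon}{2c},\qquad\|\hat V_{\rm LSTD}-V^*\|_\infty\le\frac\varepsilon2 .$$
By induction on $t$, the iterates stay in the ball and satisfy
$$\hat V_{K+t}-\hat V_{\rm LSTD}=(\gamma\hat L)^t(\hat V_K-\hat V_{\rm LSTD}).$$
This proves (a).

*(b)* Take any $\beta'\in(1/\gamma,\beta)$ and the torus of Lemma 9. W.h.p. the design satisfies (E1) and (E2), and every $\hat L^{\pi'}$ is invertible. Fix such a design. The vector of observed rewards then has a density.

Let $\pi_k$ be the greedy policy of $\hat Q_k$. Suppose that, for some $K\ge1$, we have $\pi_k=\pi$ for all $k>K$. Then
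$$\hat V_{k+1}=\hat r+\gamma\hat L\hat V_k\qquad\text{for all }k\ge K. \tag{10}$$
We show that this event has conditional probability zero.

*Step 1: the iterates are bounded.* The model contains the constants, so at each state the fitted values and the targets have the same sample mean. A maximum is at least a mean, which gives
$$\min_s\hat V_{k+1}(s)\ge r_{\min}+\gamma\min_s\hat V_k(s),$$
where $r_{\min}$ is the smallest observed reward. So the iterates are bounded below. By (10) and (E2), the sequence $\varphi\hat V_k$ is bounded. Since all entries of $\varphi$ are positive, the iterates are bounded above as well.

*Step 2: boundedness forces a linear equation.* By (10), the number $\ell\hat V_k-\ell\hat r/(1-\gamma\hat\lambda)$ is multiplied by $\gamma\hat\lambda$ at every step from $K$ on. Since $|\gamma\hat\lambda|>1$, Step 1 forces
$$\Phi:=\ell\hat V_K-\frac{\ell\hat r}{1-\gamma\hat\lambda}=0 .$$

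*Step 3: the equation is nontrivial.* Fix $K$ and a sequence of deterministic policies $\pi_1,\dots,\pi_K$. Run the recursion with these policies in place of the greedy ones. Then $\Phi$ is a linear function of the reward vector.

For $W\in\mathbb R^{\mathcal S}$, evaluate this function at the rewards $r_i=W(s)-\gamma W(s_i')$, where $s$ is the state from which sample $i$ was drawn. For these rewards,
$$\hat r=(I-\gamma\hat L)W,\qquad \hat V_k-W=\gamma\hat L^{\pi_k}(\hat V_{k-1}-W).$$
Therefore
$$\Phi=-\gamma^K\ell\,\hat L^{\pi_K}\cdots\hat L^{\pi_1}W .$$
All the matrices are invertible and $\ell\ne0$, so $\Phi\ne0$ for some real $W$. Hence $\{\Phi=0\}$ is a proper subspace of reward vectors, and it has probability zero.

There are only countably many choices of $K$ and $\pi_1,\dots,\pi_K$. So, almost surely given the design, $\pi_k\ne\pi$ for infinitely many $k$. At any state where $\pi_k$ differs from $\pi$, its mean reward is at most $1-1/D$, and all later mean rewards are at most $1$. It therefore loses at least $1/D$ there. ∎
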